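# The exact complexity of bilevel network pricing with a continuous value of time

Claude

*Autonomous unpublished manuscript*

**Abstract** A firm sets the fares on $k$ legs of a network of size $n$. Each customer takes a flight of least generalized cost, valuing $d$ nonmonetary attributes at rates that are uniformly distributed over a box. The case $d=1$ is the model of Marcotte, Savard and Zhu with a uniform value of time. For fixed $k$ and $d$, we prove that the largest possible number of market structures is $n^{\Theta(kd\log n)}$, and that optimal fares can be computed in time $n^{O(kd\log n)}$ times a polynomial in the input length. Under the Exponential Time Hypothesis, this exponent is optimal up to an absolute constant, even on planar acyclic networks with one origin-destination pair. Under the same hypothesis, the optimal revenue of a single leg cannot be approximated within any factor in polynomial time. Without any hypothesis, the optimal fare of a single leg can be a fraction with $n^{\Omega(\log n)}$ digits, which rules out exact mixed integer linear formulations of polynomial size.

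**Keywords:** Pricing, Bilevel programming, Value of time, Parametric shortest paths, Computational complexity

---

## 1. Introduction

In network pricing, a leader selects fares on some arcs of a network and customers respond by travelling on cheapest paths. With finitely many customer classes, the problem is well understood. It has a compact mixed integer formulation (Labbé, Marcotte and Savard 1998). It is strongly NP-hard (Roch, Savard and Marcotte 2005), but polynomial when the number $k$ of priced arcs is fixed (see Bui, Carvalho and Neto 2024).

Marcotte, Savard and Zhu (2009), building on Leurent (1993), replaced the classes by a continuous distribution of the value of time (VOT). They partitioned the fare space according to the *market structure*, which records the flights that are competitive. For a uniform VOT, they showed that revenue is concave within each market structure, and proposed to optimize over the structures one at a time. Their paper closes on the cost of this enumeration, and on local search and discretization as ways around it (see also Marcotte, Savard and Schoeb 2013). It leaves open how many market structures there are, and whether an exact method can do much better than visiting them all.

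We answer both questions for every fixed $k$, under a uniform distribution. We also cover any fixed number $d$ of nonmonetary attributes, an extension suggested in their conclusion. Let $n$ be the number of nodes and arcs.

1. The largest number of market structures is $n^{\Theta(kd\log n)}$. The revenue can have $n^{\Omega(kd\log n)}$ separate peaks (Theorems 3.1 and 6.1).
2. Piecewise optimization can be carried out in time $n^{O(kd\log n)}$, up to a polynomial in the input length. Under the Exponential Time Hypothesis (ETH), no algorithm improves the exponent by more than an absolute constant factor (Theorems 3.1 and 6.2).
3. For $k=1$, under ETH, time $n^{\Omega(d\log n)}$ is needed even to decide whether the leader can earn anything (Theorem 7.1).
4. For $k=d=1$, the optimal fare can have $n^{\Omega(\log n)}$ digits. Unlike its discretizations, the continuous model therefore has no exact mixed integer linear formulation of polynomial size (Theorem 7.2 and Corollary 7.1).

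All lower bounds hold on planar acyclic networks with one origin-destination pair and pairwise distinct flight durations. They use large numbers, encoded in binary.

The closest earlier work concerns the lower level at fixed fares, which is a parametric shortest path problem. For $d=1$, the number of customer segments is $n^{O(\log n)}$ (Gusfield 1980). It can be $n^{\Omega(\log n)}$ (Carstensen 1983, Mulmuley and Shah 2001), even on planar graphs (Gajjar and Radhakrishnan 2019). These results count segments. They do not show that choosing fares is hard, since an algorithm need not list the segments, and they do not explain how several fares interact.

Our Section 4 adapts the threefold recursion of Mulmuley and Shah, together with the planarization by crossing segments of Gajjar and Radhakrishnan. The way it forms products is also reminiscent of Ben-Or and Cleve (1992). We use this construction to prescribe the willingness to pay of each segment separately. Each fare can then be made to encode $\Theta(d\log^2 n)$ bits, which the customers test. This is the source of the product $kd$ in the exponent.

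Section 2 states the model and Section 3 proves the upper bounds. Sections 4 and 5 construct networks with prescribed demand. Section 6 derives the matching lower bounds, and Section 7 treats a single fare.

## 2. A pricing model with several attributes

We use the following notation.

| Symbol | Meaning |
|---|---|
| $(N,A)$ | directed network, with origin $o$ and destination $o'$ |
| $n$ | number of nodes plus number of arcs |
| $A_1$ | the $k$ legs of the leader |
| $T=(T_a)_{a\in A_1}\ge0$ | the leader's fares |
| $T_a\ge0,\ a\notin A_1$ | fixed rational fares of the competition |
| $C_a\in\mathbb Q_+^d$ | attributes of leg $a$, the first being its duration |
| $\alpha\in[0,\alpha_{\max}]^d$ | a customer's valuation of the attributes |
| $L$ | binary length of the input |

A *flight* is a simple path $p$ from $o$ to $o'$. Its generalized cost for customer $\alpha$ is
$$\sum_{a\in p}\big(T_a+\langle\alpha,C_a\rangle\big).$$
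Customers are uniformly distributed, and we scale demand so that their density equals one. Each takes a flight of least generalized cost. If $h_p(T)$ is the volume of customers who take $p$, the leader solves
$$\max_{T\ge0}\ f(T)=\sum_p h_p(T)\sum_{a\in p\cap A_1}T_a. \tag{1}$$

As in the original model, we exclude ties and unbounded revenue.

**Assumption H$_0$**

(i) Distinct flights have distinct durations.

(ii) Some flight uses no leg of the leader.

By (i), at any $T$, almost every customer has a unique optimal flight. Hence $f$ is well defined, and it is continuous by dominated convergence. Let $U$ exceed the cost of the flight in (ii) for every $\alpha$. A leg with fare at least $U$ carries no flow, so the maximum in (1) is attained in $[0,U]^k$.

**Definition 2.1** *At fares $T$, a flight is* dominated *if it is optimal for no customer,* strongly undominated *if it is optimal for a set of positive volume, and* weakly undominated *otherwise. This partition of the flights is the* market structure *at $T$.*

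Throughout, $k$ and $d$ are fixed and $n$ is large in terms of them. Constants hidden in exponents are absolute, and logarithms are binary.

## 3. Market structures and piecewise optimization

Let $\operatorname{dist}(u,v;\alpha)$ be the least generalized cost from node $u$ to node $v$ on the legs of the competition. The next lemma is Gusfield's halving argument, combined with the usual count of cells in a hyperplane arrangement. We claim no novelty for it. For bounds with several parameters, see Gajjar and Radhakrishnan (2019) and Barth, Funke and Proissl (2022).

**Lemma 3.1** *In time $n^{O(d\log n)}L^{O(1)}$, the box of customers can be divided into $n^{O(d\log n)}$ polytopes with disjoint interiors, each defined by $n^{O(1)}$ inequalities, on each of which every finite function $\operatorname{dist}(u,v;\cdot)$ is affine.*

**Proof.** Let $\operatorname{dist}_s$ be the least cost over walks with at most $2^s$ legs. Then
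$$\operatorname{dist}_{s+1}(u,v)=\min_w\{\operatorname{dist}_s(u,w)+\operatorname{dist}_s(w,v)\}.$$
Consider a polytope on which all the $\operatorname{dist}_s$ are affine. Comparing the terms of these minima gives at most $n^4$ hyperplanes. They cut the polytope into $n^{O(d)}$ parts, on which all the $\operatorname{dist}_{s+1}$ are affine. Comparing parallel legs deals with $s=0$ in the same way. Since costs are nonnegative, $\lceil\log n\rceil$ further rounds suffice. Every affine function that occurs is the cost of a walk with at most $2n$ legs, so its coefficients have polynomial length. $\square$

**Theorem 3.1** *Fix $k$ and $d$. Under Assumption H$_0$, there are at most $n^{O(kd\log n)}$ market structures. The optimal revenue and an optimal fare vector can be computed, as real algebraic numbers, in time $n^{O(kd\log n)}L^{O(1)}$.*

**Proof.** An *itinerary* $\sigma$ is an ordered list, possibly empty, of distinct legs of the leader. There are at most $(k+1)!\le n$ itineraries. Let $\lambda_\sigma(\alpha,T)$ be the least cost of a walk from $o$ to $o'$ whose leader legs are those of $\sigma$, in that order. Discard $\sigma$ if there is no such walk.

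On a polytope $\Omega$ of Lemma 3.1, each $\lambda_\sigma$ is affine in $(\alpha,T)$. Since costs are nonnegative, $\min_\sigma\lambda_\sigma$ is the least cost of a flight. Put
$$\Omega_\sigma(T)=\{\alpha\in\Omega:\ \lambda_\sigma(\alpha,T)\le\lambda_{\sigma'}(\alpha,T)\ \text{for all }\sigma'\}.$$
This polytope has $n^{O(1)}$ constraints. Its matrix is fixed and its right-hand side is affine in $T$.

*Regions.* Any $d$ linearly independent constraints determine a basic solution that is affine in $T$. The slack of any constraint at this solution is also affine in $T$. Collect these slacks over all $\Omega$, $\sigma$ and bases, together with the coordinates $T_a$. This gives $n^{O(d\log n)}$ affine functions of $k$ variables. Their sign patterns divide $\mathbb R_+^k$ into $n^{O(kd\log n)}$ convex *regions*, which can be listed within the stated time.

Within a region, the feasible bases of $\Omega_\sigma(T)$, and the constraints that are tight at each of them, do not change. Hence its face lattice does not change.

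*Market structure.* Let $p$ be a flight with itinerary $\sigma$. On $\Omega$, the cost of $p$ minus $\lambda_\sigma$ is a nonnegative affine function of $\alpha$ alone. It vanishes on a fixed face of $\Omega$, which may be empty or all of $\Omega$. The customers of $\Omega$ for whom $p$ is optimal therefore form the face of $\Omega_\sigma(T)$ on which a fixed set of constraints is tight. Its dimension is constant within a region. Thus the market structure is constant within a region.

*Revenue.* Suppose that $\Omega_\sigma(T)$ is full-dimensional in a given region. Take its barycentric subdivision, using the average of the vertices of each face. There are $n^{O(d)}$ simplices, with vertices affine in $T$. Their determinants do not vanish in the region, so they have constant signs. Hence $\operatorname{vol}\Omega_\sigma(T)$ is a polynomial of degree at most $d$ there.

Two polytopes $\Omega_\sigma(T)$ and $\Omega_{\sigma'}(T)$ overlap in positive volume only if $\lambda_\sigma(\cdot,T)=\lambda_{\sigma'}(\cdot,T)$ on $\Omega$. They then coincide. This event is determined by the tight constraints, so it is constant within the region, and we keep one itinerary from each such class. Removing cycles from an optimal walk removes only legs of zero fare. Therefore
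$$f(T)=\sum_{\Omega}\ \sum_{\sigma\text{ kept}}\operatorname{vol}\Omega_\sigma(T)\sum_{a\in\sigma}T_a .$$
This is a polynomial of degree at most $d+1$, with coefficients of length $n^{O(d\log n)}L^{O(1)}$. By continuity, it equals $f$ on the closure of the region.

A polynomial of degree $D$ in $k$ variables can be maximized subject to $s$ linear constraints in time $(sD)^{O(k)}$ times a polynomial in the coefficient length (Basu, Pollack and Roy 2006, Chapter 14). We do so on the closure of each region, intersected with $[0,U]^k$, and keep the best solution. $\square$

## 4. A lower level that reads the value of time

Let $m$ be a large integer, and put $b=2^m$ and $\alpha_{\max}=b^m$. Write
$$\lfloor\alpha_r\rfloor=\sum_{i=1}^m x_{r,i}\,b^{m-i},\qquad x_{r,i}\in[0..b-1],\quad r\in[1..d].$$
The $dm$ *digits* $x=(x_u)$, indexed by the *positions* $u=(r,i)$, identify a unit cube of customers, which we call *cell* $x$. A customer is *$\eta$-regular* if each of its coordinates is at distance at least $\eta$ from the integers.

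We now build a network, the *reader*, in which the cheapest path of a regular customer spells out its digits.

**The network.** Introduce two symbols $u^+$ and $u^-$ for each position. Let $W_{r,0}$ be the empty word, and let
$$W_{r,i}=W_{r,i-1}\ (r,i)^+\ W_{r,i-1}\ (r,i)^-\ W_{r,i-1}.$$
For $u=(r,i)$, put $\hat u^\pm=W_{r,i-1}\,u^\pm\,W_{r,i-1}$. Let $W$ be the concatenation, over all positions $u$, of the blocks
$$\hat u^+\ W_{1,m}\cdots W_{d,m}\ \hat u^-. \tag{2}$$
Its length $S$ is at most $dm(d+2)3^m$. By construction, each occurrence of $(r,i)^\pm$ is immediately preceded and followed by a copy of $W_{r,l}$, for every $l<i$.

The $s$th symbol of $W$, whose sign we denote by $\epsilon_s$, occupies the vertical strip $s-1\le z\le s$ of the plane. In this strip, draw every segment from $(s-1,y)$ to $(s,y+\epsilon_s\xi)$ such that $\xi\in[0..b-1]$ and both heights lie in $[0..(m+1)b]$. All endpoints and crossing points are nodes. The pieces of the segments, directed to the right, are the arcs. A *path* of the reader runs from $(0,0)$ to $(S,0)$.

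The reader is planar and acyclic, with both terminals on the outer face. Each strip has $O(mb^2)$ segments, so the reader has size $O(Sm^2b^4)=O(d^2m^3\,48^m)$. The abscissa of a crossing is a fraction with denominator less than $b$. Hence every arc has horizontal width at least $b^{-2}$.

**Paths.** A path defines step functions $\xi(z)$ and $y(z)$: the parameter $\xi$ and the starting height of the segment on which it lies at abscissa $z$. A function of the path is *additive* if it is a sum of arc weights. The integral over a strip of any function of $(y,\xi)$ is additive. We write $E_u$ for the average over all strips labelled $u^+$ or $u^-$.

A path is *steady at $u$* if $\xi$ is constant on the union of those strips. It then follows a single segment in each of them.

If a path is steady at $(r,1),\dots,(r,i)$, induction on $i$ shows that it leaves every copy of $W_{r,i}$ at the height $y$ at which it entered, and stays between $y$ and $y+i(b-1)$ meanwhile. The same induction shows that, for every $x$, there is exactly one path $p_x$ with $\xi=x_u$ on the strips of each $u$. We call these paths *faithful*. A path is *even* if $\xi$ takes only even values.

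**Definition 4.1** *A function of $x$ is* pairwise *if it has the form $\sum_{u,v}g_{uv}(x_u,x_v)$, where the $g_{uv}$ are rational $b\times b$ tables and $u=v$ is allowed.*

**Lemma 4.1**

*(i) For every pairwise function $g$, there is an additive function that equals $g(x)$ on each $p_x$ and is at most $\sum_{u,v}\max|g_{uv}|$ in absolute value on every path.*

*(ii) Let $u=(r,i)$ and $v=(r,l)$, with $l<i$. There is an additive function $\Pi_{vu}$ that equals $x_vE_u[\xi]$ on every path that is steady at $(r,1),\dots,(r,l)$ with value $x_v$ at $v$.*

**Proof.** (i) In the block (2) of position $u$, take the first symbol $v^+$ of the middle part $W_{1,m}\cdots W_{d,m}$. On its strip, $p_x$ has $y=x_u$ and $\xi=x_v$. Integrate $g_{uv}(y,\xi)$ over this strip, with value zero when $y\ge b$, and sum over $u$ and $v$.

(ii) Let $s$ be a strip of $u$. Let $s'$ and $s''$ be the strips labelled $v^+$ in the copies of $W_{r,l}$ that precede and follow $s$. By steadiness, the value of $y$ on $s'$ is the height at which the path enters $s$, and its value on $s''$ is the height at which the path leaves $s$. These heights differ by $\epsilon_s\int_s\xi\,dz$. Since $\xi=x_v$ on $s'$ and $s''$,
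$$\epsilon_s\Big(\int_{s''}y\xi\,dz-\int_{s'}y\xi\,dz\Big)=x_v\int_s\xi\,dz .$$
Define $\Pi_{vu}$ as the average of the left-hand side over the strips $s$ of $u$. $\square$

**Theorem 4.1** *Given rational numbers $\Gamma\ge1$ and $0<\eta\le1/4$, one can assign costs affine in $\alpha$ to the arcs of the reader so that the path cost $J(p,\alpha)$ has the following properties.*

*(i) If $\alpha$ is $\eta$-regular and lies in cell $x$, then $J(p,\alpha)\ge J(p_x,\alpha)+\Gamma$ for every $p\ne p_x$.*

*(ii) For every customer $\alpha$, an even path that is not faithful costs at least $\Gamma$ more than some faithful path.*

*The construction takes time polynomial in $b$ and in the lengths of $\Gamma$ and $\eta$.*

**Proof.** For $u=(r,i)$, define
$$J_u=E_u[\xi(\xi+1)]-2b^{i-m}\alpha_rE_u[\xi]+2\sum_{l<i}b^{i-l}\,\Pi_{(r,l),u}.$$
This is additive and affine in $\alpha$. Order the positions lexicographically. If a path is steady at all positions before $u$, with values $x_v$, then Lemma 4.1(ii) gives
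$$J_u=E_u[\varphi_\theta(\xi)],\qquad \varphi_\theta(\xi)=\xi(\xi+1-2\theta),\qquad \theta=b^{i-m}\Big(\alpha_r-\sum_{l<i}x_{r,l}\,b^{m-l}\Big). \tag{3}$$

For large $m$, the number $\bar J=b^{m+4}$ bounds every $|J_u|$, over all paths and customers. Let $\pi(u)\in[1..dm]$ be the rank of $u$, and set
$$\zeta=\frac{\eta}{b^{m+2}S},\qquad K=\frac{4\bar J+\Gamma}{\zeta},\qquad J=\sum_uK^{dm+1-\pi(u)}J_u .$$
Suppose that two paths $p$ and $p'$ are steady, with the same values, at all positions before $u$, and that $J_u(p)\ge J_u(p')+\zeta$. Their earlier terms agree by (3). Bounding the later terms by a geometric series gives
$$J(p)-J(p')\ge K^{dm-\pi(u)}(K\zeta-4\bar J)\ge\Gamma. \tag{4}$$

(i) Let $u$ be the first position on whose strips $p$ does not have $\xi\equiv x_u$. In (3), $\theta$ lies in $(x_u,x_u+1)$, at distance at least $\eta b^{-m}$ from both ends. Since
$$\varphi_\theta(\xi+1)-\varphi_\theta(\xi)=2(\xi+1-\theta),$$
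every integer $\xi\ne x_u$ satisfies $\varphi_\theta(\xi)\ge\varphi_\theta(x_u)+2\eta b^{-m}$. The path $p$ takes such a value over a width of at least $b^{-2}$. Hence (4) applies with $p'=p_x$.

(ii) Let $u$ be the first position at which $p$ is not steady. Define $\theta$ by (3) from the earlier values of $p$, and let $\xi^*$ minimize $\varphi_\theta$ over $[0..b-1]$. On the strips of $u$, the path takes two distinct even values $\xi_1$ and $\xi_2$. Their midpoint is an integer, and
$$\varphi_\theta(\xi_1)+\varphi_\theta(\xi_2)-2\varphi_\theta\Big(\frac{\xi_1+\xi_2}{2}\Big)=\frac{(\xi_1-\xi_2)^2}{2}\ge2 .$$
So $\varphi_\theta$ is at least $\varphi_\theta(\xi^*)+1$ at one of them, and $p$ takes that value over a width of at least $b^{-2}$. Apply (4) with a faithful path that agrees with $p$ before $u$ and has digit $\xi^*$ at $u$. $\square$

A *surcharge* is an additive function that is added to $J$. By Lemma 4.1(i), any pairwise function can serve as a surcharge, with a bound that depends on neither $\Gamma$ nor $\eta$.

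**Normalization.** The arc data defined so far may be negative, and durations may coincide. In each network below, all flights cross the same number of readers. We make two adjustments.

First, add a large common multiple of its width to the fare and to each attribute of every reader arc. This makes the data nonnegative and changes the costs of all flights by the same amount.

Second, let $\Delta$ be a common denominator of the durations. Given $\varepsilon>0$, add $\varepsilon'2^{-j}$ to the duration of the $j$th arc, where $0<\varepsilon'<\min\{1/\Delta,\varepsilon/b^m\}$. Distinct flights now have distinct durations, and the cost of every flight has increased by less than $\varepsilon$. All numbers keep polynomial length.

## 5. Prescribing the demand side

Place the leader's $k$ legs in series. A *trip* is a nonempty set of consecutive legs, and its *price* is the sum of their fares. Call the first digit $\tau=x_{1,1}$ the *class* of cell $x$.

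The next theorem shows that one origin-destination pair can imitate $b^{dm}=n^{\Theta(d\log n)}$ groups of customers, each with a prescribed trip and reservation price.

**Theorem 5.1** *For each class $\tau$, let a trip and a pairwise function $v_\tau$ be given. For a cell $x$ of class $\tau$, let $P_x$ be the price of that trip and let $v(x)=v_\tau(x)$. For every rational $\varepsilon\in(0,1)$, there is a planar acyclic instance satisfying H$_0$ such that, for all $T\ge0$,*
$$\sum_{x:\ P_x\le v(x)-\varepsilon}P_x-\varepsilon\ \le\ f(T)\ \le\ \sum_{x:\ P_x\le v(x)+\varepsilon}P_x+\varepsilon. \tag{5}$$
*Moreover, each cell $x$ has a flight that is strongly undominated when $P_x\le v(x)-\varepsilon$ and dominated when $P_x>v(x)+\varepsilon$.*

*The size $n$ depends only on $k$, $d$ and $m$, and $2^m\le n\le2^{7m}$ for large $m$. The instance is built in time polynomial in $b$ and in the lengths of the tables and of $\varepsilon$.*

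**Proof.** Let $V\ge1$ bound all the $|v_\tau|$, and put $H=2V+3$. Draw the leader's legs, with zero attributes, along a horizontal line through nodes $0,\dots,k$. Put $o$ above the line and $o'$ below it. Add the following readers.

- From $o$ to each node $i$, an *entry* reader. Its surcharge is $0$ if the trip of $x$ starts at $i$, and $H$ otherwise.
- From each node $j$ to $o'$, an *exit* reader. Its surcharge is $0$ if the trip of $x$ ends at $j$, and $H$ otherwise.
- For each class $\tau$, a *bypass* from $o$ to $o'$, made of two readers in series and drawn around one end of the line. The first has surcharge $v_\tau(x)+H\cdot\mathbf 1[x_{1,1}\ne\tau]$, and the second has none.

These surcharges are pairwise. The network is planar and acyclic. It has $2(k+1)+2b$ readers, so its size is $O(d^2m^3\,96^m)$, which is at most $2^{7m}$ for large $m$.

Let $V'\ge V$ bound the absolute value of every surcharge on every path. Apply Theorem 4.1 with $\Gamma=2V'+2$ and with $\eta$ so small that
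$$2d\eta\, b^{dm}(4V'+1)\le\varepsilon.$$
Then normalize the data with tolerance $\varepsilon$.

Consider a regular customer of cell $x$. Its cheapest path in each reader is $p_x$. Up to a common term and an error in $[0,\varepsilon)$, the cheapest flight along its own trip costs $P_x$, and its own bypass costs $v(x)$. Every other route costs at least $H-V>v(x)+1$. So this customer pays the leader either $P_x$ or nothing. It takes its trip if $P_x\le v(x)-\varepsilon$, and its bypass if $P_x>v(x)+\varepsilon$.

Now consider any customer, and let $J_0=\min_pJ(p,\alpha)$. Up to a common term, a flight that pays $P$ to the leader costs at least $2J_0-2V'+P$, while some bypass costs at most $2J_0+2V'+1$. Hence nobody pays more than $4V'+1$. The irregular customers have volume at most $2d\eta b^{dm}$, and (5) follows.

Finally, take the flight that follows $p_x$, then the trip of $x$, then $p_x$ again. It carries the regular customers of cell $x$ when $P_x\le v(x)-\varepsilon$. When $P_x>v(x)+\varepsilon$, it costs more, for every $\alpha$, than the flight that follows $p_x$ twice on the bypass of its class. $\square$

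## 6. Lower bounds for the leader's problem

A linear demand curve gives a revenue that is almost flat near its peak. If reservation prices are integers, many integer prices are therefore almost optimal, while fractional prices lose a substantial amount. Lowering one reservation price slightly removes that integer from the almost optimal ones. We use this to store data in the fares and to test it.

Put
$$\ell=\lfloor dm/5\rfloor,\qquad B=b^\ell,\qquad Z=B^2,\qquad \mu=b^{dm-2},\qquad M=b^{dm-1},\qquad \rho=\frac1{4\ell^2}.$$
Let $h=\lfloor k/2\rfloor$. We use three kinds of trips. Each comes with *tests* on an integer $w$. A test concerns one or two of the $2\ell$ base-$b$ digits of $w\bmod Z$, which we split into $\ell$ low and $\ell$ high digits.

- The *left trip* $i\in[1..h]$ consists of the $i$ legs that precede node $h$. Its $\ell$ tests require the high digits to be zero.
- The *right trip* $j\in[1..k-h]$ consists of the $j$ legs that follow node $h$. Its $\ell$ tests require the low digits to be zero.
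- The *long trip* $(i,j)\in[1..h]^2$ is the union of left trip $i$ and right trip $j$. It has at most one test for each pair formed by a low digit and a high digit. These tests are arbitrary for now.

There are at most $k^2\le b$ trips, and we give each its own class. For a trip $\tau$, let $\mu_\tau$ be $\mu$ times its number of legs, and let $\operatorname{fail}_\tau(w)\le\ell^2$ be the number of its tests that $w$ fails.

The digits of $x$ other than the class form an integer $t\in[0..M-1]$. Set
$$w=2\mu_\tau-M+t,\qquad v_\tau(x)=w-\rho\operatorname{fail}_\tau(w).$$
Since $w\equiv t\pmod Z$, the function $v_\tau$ is pairwise. It increases with $w$, because $\rho\operatorname{fail}_\tau\le1/4$. Unused classes receive an arbitrary trip and the reservation price $-1$.

Apply Theorem 5.1 with $\varepsilon=1/(10k^2M)$, and put
$$\Theta=\sum_\tau\mu_\tau^2-2k^2Z^2 .$$
An *assignment* is a vector $a=(a_1,\dots,a_h,a'_1,\dots,a'_{k-h})\in[0..B-1]^k$. It is *valid* if $a_i+Ba'_j$ passes the tests of the long trip $(i,j)$, for all $i,j\le h$.

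**Lemma 6.1** *Let $m$ be large.*

*(i) For every valid assignment $a$, there are fares $T(a)\ge0$ with $f(T(a))>\Theta$. Distinct valid assignments give distinct market structures.*

*(ii) If $f(T)\ge\Theta$, then the price of every trip $\tau$ is at distance less than $1/4$ from an integer $w_\tau$ with $|w_\tau-\mu_\tau|\le2kZ$, and a valid assignment exists.*

**Proof.** (i) Let $w_\tau-\mu_\tau$ be $a_i$ for left trip $i$, $Ba'_j$ for right trip $j$, and $a_i+Ba'_j$ for long trip $(i,j)$. Thus $0\le w_\tau-\mu_\tau<Z$, and $w_\tau$ passes all tests of $\tau$.

There is a unique fare vector $T(a)$ for which each left or right trip has price $w_\tau-2\varepsilon$. It is nonnegative because $\mu>Z+1$. Each long trip then has price $w_\tau-4\varepsilon$.

In class $\tau$, the $2\mu_\tau-w_\tau$ cells with $w\ge w_\tau$ all appear on the left of (5). They contribute at least
$$(w_\tau-4\varepsilon)(2\mu_\tau-w_\tau)\ge\mu_\tau^2-Z^2-4\varepsilon M .$$
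Summing over the trips gives $f(T(a))>\Theta$.

For two distinct valid assignments, some left or right trip $\tau$ has two different values of $w_\tau$. Take the cell of class $\tau$ whose $w$ is the smaller value. By Theorem 5.1, its flight is strongly undominated under one fare vector and dominated under the other.

(ii) Let $P_\tau$ be the price of trip $\tau$, and let $R_\tau$ be the contribution of its class to the sum on the right of (5). If no cell of the class appears there, then $R_\tau=0$. Otherwise, let $w_\tau$ be the least $w$ among the cells that appear. Then
$$w_\tau-P_\tau+\varepsilon\ge\rho\operatorname{fail}_\tau(w_\tau)\ge0$$
and
$$R_\tau=P_\tau(2\mu_\tau-w_\tau)=\mu_\tau^2-(w_\tau-\mu_\tau)^2-(w_\tau-P_\tau)(2\mu_\tau-w_\tau).$$
Since $1\le2\mu_\tau-w_\tau\le M$, we have $R_\tau\le\mu_\tau^2+\varepsilon M$ in both cases.

Hence $f(T)\ge\Theta$ forces $R_\tau\ge\mu_\tau^2-2k^2Z^2-1>0$ for every trip. Consequently
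$$(w_\tau-\mu_\tau)^2+(w_\tau-P_\tau+\varepsilon)(2\mu_\tau-w_\tau)\le3k^2Z^2,$$
and both terms on the left are nonnegative. The first gives $|w_\tau-\mu_\tau|\le2kZ\le\mu/2$. The second then gives
$$\rho\operatorname{fail}_\tau(w_\tau)\le w_\tau-P_\tau+\varepsilon\le\frac{6k^2Z^2}{\mu}\le6k^2b^{2-dm/5}<\rho .$$
So $w_\tau$ passes all its tests, and $|w_\tau-P_\tau|<1/4$.

By their tests, the integers of the left and right trips are congruent modulo $Z$ to $a_i$ and $Ba'_j$, for some assignment $a$. The price of a long trip is the sum of the prices of its two parts. The corresponding integers satisfy the same relation, since the discrepancy is an integer of absolute value less than $3/4$. Therefore $w_{(i,j)}\equiv a_i+Ba'_j\pmod Z$, and $a$ is valid. $\square$

**Theorem 6.1** *Fix $k,d\ge1$. For infinitely many $n$, there is a planar acyclic instance satisfying H$_0$ that has at least $n^{kd\log n/300}$ market structures. Its revenue has at least $n^{kd\log n/300}$ local maximizers that lie in distinct connected components of one level set $\{T\ge0:f(T)\ge\Theta\}$.*

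**Proof.** Give the long trips no tests. All $B^k$ assignments are then valid, and
$$B^k\ge2^{kdm^2/6}\ge n^{kd\log n/300}$$
because $\log n\le7m$. Lemma 6.1(i) gives the market structures.

The prices of the left and right trips determine $T$. By Lemma 6.1(ii), the level set is therefore compact, and the vector of rounded trip prices is locally constant on it. The level set thus splits into compact, relatively open parts, one for each value of this vector. The points $T(a)$ lie in distinct parts. A maximizer of $f$ over a part is a local maximizer of $f$. $\square$

For the running time, we use the following consequence of ETH (Impagliazzo, Paturi and Zane 2001): *there is $\gamma>0$ such that 3-colourability of graphs with $\nu$ vertices cannot be decided in time $O(2^{\gamma\nu})$.*

Colourings are encoded as follows. Split the vertices into groups of $c=\lfloor(m-1)/2\rfloor$, adding isolated vertices if needed. Since $3^c\le b/2$, each colouring of a group can be given its own even digit as a *code*. Given two digits that stand for two groups, possibly the same group, the *colouring test* requires that:

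- both digits are codes;
- a vertex belonging to both groups gets the same colour from both;
- every edge from the first group to the second has ends of different colours.

**Theorem 6.2** *Assume ETH. There is an absolute constant $\delta>0$ with the following property. For all fixed $k,d\ge1$, no algorithm decides in time $n^{\delta kd\log n}L^{O(1)}$ whether the optimal revenue exceeds a given rational number. This holds on planar acyclic instances satisfying H$_0$.*

**Proof.** Given a graph with $\nu$ vertices, take $m=\lceil\sqrt{40\nu/(kd)}\rceil$. For large $\nu$ we have $kdm^2\le41\nu$. On an instance with $n\le2^{7m}$ and $L=2^{O(m)}$, the supposed algorithm takes time
$$2^{49\delta kdm^2+O(m)}\le2^{2009\,\delta\nu+o(\nu)}.$$
Take $\delta=\gamma/2100$. It now suffices to build, in time $2^{O(m)}$, such an instance that decides 3-colourability. For $k=1$ this is done in the proof of Theorem 7.1(i).

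Let $k\ge2$. Since $h\ge k/3$, we have $h\ell c\ge kdm^2/40\ge\nu$ for large $m$. Split the vertices into $h$ bundles of $\ell$ groups each. For $i\le h$, let the digits of $a_i$ stand for the groups of bundle $i$, and let the digits of $a'_i$ stand for the same groups. On the long trip $(i,j)$, apply the colouring test to every pair formed by a low digit and a high digit.

An assignment is then valid exactly when $(a_i)_{i\le h}$ and $(a'_i)_{i\le h}$ encode the same proper colouring. By Lemma 6.1, the optimal revenue exceeds $\Theta$ if and only if the graph is 3-colourable. $\square$

## 7. Back to a single fare

With one priced leg and finitely many classes, it suffices to compute each reservation price and try them in turn. With a continuous VOT, even this case is hard.

In this section, the *even reader* is the subnetwork of the reader formed by the segments with even $\xi$.

**Theorem 7.1** *Assume ETH, let $k=1$, and fix $d$. On planar acyclic instances satisfying H$_0$, neither of the following can be done in time $n^{\delta d\log n}L^{O(1)}$, where $\delta$ is the constant of Theorem 6.2.*

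*(i) Decide whether the optimal revenue is positive. In particular, its value cannot be approximated within any factor in that time.*

*(ii) Find a fare that earns at least $2^{-n}$ times the optimal revenue.*

**Proof.** Given a graph, choose $m$ as in the proof of Theorem 6.2, so that $(dm-1)c\ge\nu$. The time estimate given there applies to both constructions.

(i) Let each digit stand for a group. Let $\operatorname{fail}(x)$ be the number of ordered pairs of positions, equal positions included, that fail the colouring test. The network has two parallel branches. One is the leader's leg, with zero attributes, followed by an even reader. The other is a full reader with the pairwise surcharge $1-2\operatorname{fail}(x)$.

Let $V'$ bound this surcharge in absolute value on all paths. Take $\Gamma=2V'+2$ and $\eta=1/4$, and normalize with $\varepsilon=1/4$.

Suppose that $x$ encodes a proper colouring. Then $p_x$ is even. At the fare $1/2$, all regular customers of cell $x$ take the leader's leg, so the revenue is positive.

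Suppose that there is no proper colouring, and consider any flight of the leader and any customer. If its path is not faithful, Theorem 4.1(ii) gives a cheaper competing flight. If its path is $p_x$, the competing copy of $p_x$ is cheaper, since its surcharge is at most $-1$. So the revenue is zero at every fare.

(ii) Now let the $dm-1$ digits other than the class stand for the groups. Apply Theorem 5.1 with
$$v_0=R\,(1-2\operatorname{fail}),\qquad v_\tau=1\ \ (\tau\ne0),\qquad R=2^{n+3}b^{dm},\qquad\varepsilon=2^{-n-3}.$$
This is legitimate because $n$ does not depend on these data, and their length is $2^{O(m)}$.

If the graph is 3-colourable, then $f(R-1)\ge R/2$. Total demand is $b^{dm}$, so a fare with the required guarantee is at least $4$.

Otherwise $f(1/2)\ge1/4$, while $f(T)\le\varepsilon$ for all $T\ge2$. A fare with the required guarantee is then less than $2$. Such a fare therefore decides 3-colourability. $\square$

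The last result needs no complexity hypothesis.

**Theorem 7.2** *Let $k=d=1$. For infinitely many $n$, there is a planar acyclic instance satisfying H$_0$, with $L=n^{O(1)}$, whose optimal fare is unique and rational, and has a numerator of at least $n^{(\log n)/50}$ bits in lowest terms.*

**Proof.** Write the digits as $x_1,\dots,x_m$. Put $Q=(b/2)^m$ and define the additive function
$$q(p)=Q+\frac12\sum_{i=1}^m(b/2)^{m-i}E_i[\xi].$$
It is positive on every path. As $x$ ranges over the vectors of even digits, $q(p_x)$ takes each value in $[Q..2Q-1]$ exactly once.

Let $\bar\alpha(x)$ be the centre of cell $x$. The product $q(p_x)\bar\alpha(x)$ is a quadratic polynomial in the digits, hence pairwise. So there are surcharges $g_+$ and $g_-$, affine in $\alpha$ with slopes $q(p)$ and $-q(p)$, such that
$$g_\pm(p_x,\alpha)=q(p_x)\Big(\frac14\pm\big(\alpha-\bar\alpha(x)\big)\Big).$$

The network has three parallel branches. The first is the leader's leg, of duration zero, followed by an even reader. The other two are full readers with surcharges $g_+$ and $g_-$. Its size is at most $2^{7m}$. Take $\eta=1/4$ and $\Gamma=2V'+2$, where $V'$ bounds $|g_\pm|$ over all paths and customers.

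Normalize with $\varepsilon=1$, but perturb only reader arcs, and perturb corresponding arcs of the three readers by the same amount. The cost differences between copies of a path are then unchanged. Two flights of equal duration must follow copies of the same path $p$. Distinct copies differ in duration by $q(p)$ or $2q(p)$, so H$_0$ holds.

By Theorem 4.1(ii), a customer who takes the leader's leg follows some even faithful path $p_x$. Comparison with its two competing copies gives
$$T\le q(p_x)\Big(\frac14-|\alpha-\bar\alpha(x)|\Big). \tag{6}$$
Conversely, suppose that (6) holds strictly for a vector $x$ of even digits. Then $\alpha$ is a regular customer of cell $x$. So $p_x$ is its cheapest path in all three readers, and it takes the leader's leg. It follows that
$$f(T)=\sum_{q=Q}^{2Q-1}T\max\Big\{0,\ \frac12-\frac{2T}{q}\Big\}.$$

Let $\Sigma=\sum_{q=Q}^{2Q-1}1/q$, which exceeds $1/2$. Every term of $f$ is nonincreasing for $T\ge Q/4$. On $[0,Q/4]$ we have $f(T)=QT/2-2\Sigma T^2$. Hence the unique optimal fare is
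$$T^*=\frac{Q}{8\Sigma}<\frac Q4 .$$

A prime between $Q$ and $2Q$ divides exactly one denominator in the sum $\Sigma$, so it divides the reduced denominator of $\Sigma$. Being odd, it divides the reduced numerator of $T^*$. By the prime number theorem, the product of these primes is $e^{(1+o(1))Q}$. For large $m$, the numerator therefore has at least $Q=2^{m(m-1)}\ge n^{(\log n)/50}$ bits. $\square$

**Corollary 7.1** *Consider a mixed integer linear program with rational data that has the fare as a variable, has an optimal solution, and gives the optimal fare in each of its optimal solutions. For the instances of Theorem 7.2, every such program has encoding length $n^{\Omega(\log n)}$.*

**Proof.** A rational mixed integer linear program that has an optimal solution has one whose length is polynomial in that of the program (see Conforti, Cornuéjols and Zambelli 2014, Chapter 4). That solution contains $T^*$. $\square$

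## 8. Conclusion

For fixed numbers of priced legs and attributes, and uniform valuations, the worst-case number of market structures is $n^{\Theta(kd\log n)}$. Under ETH, the same expression gives the time needed to find optimal fares. In this sense, the piecewise strategy of Marcotte, Savard and Zhu cannot be substantially improved, and the continuous model is harder than the model with finitely many classes.

The lower bounds rely on finely graded data, and some such restriction is necessary. If $d=1$ and all durations are integers between $0$ and $C$, each distance function in Lemma 3.1 has at most $nC+1$ pieces. The proof of Theorem 3.1 then gives the running time $(nC)^{O(k)}L^{O(1)}$.

We have not determined the constants in the exponents, nor whether the upper bound $n^{O(kd\log n)}$ persists when $k$ grows polynomially with $n$.
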